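# Monotone Equilibrium, Ex Ante Admissibility and Quasi-Analyticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Sun and Xu (2026) prove that finite-action Bayesian games with increasing differences and supermodularity have a perfect monotone equilibrium, in which almost no type takes a weakly dominated action. We ask whether the equilibrium strategies can themselves be undominated, or ex ante admissible. In general they cannot. We construct a first-price auction with three bids and smooth interdependent values that satisfies their assumptions, and in whose unique equilibrium one bidder's strategy is weakly dominated by always bidding zero. We then characterize the smoothness that restores existence. With one-dimensional types, all games satisfying their assumptions with payoffs and density in a given Denjoy–Carleman class have an ex ante admissible perfect monotone equilibrium if and only if the class is quasi-analytic. Thus real-analytic primitives suffice, though not without increasing differences. The characterization also holds for independent multidimensional types when the assumptions hold ex post. No smoothness is needed with independent private values, or in supermodular games with affiliated types.

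## 1 Introduction

Monotone equilibria are the usual predictions in auctions and other Bayesian games with ordered types. Their existence follows from the theorems of Athey (2001), McAdams (2003) and Reny (2011). He, Sun and Xu (2026), henceforth HSX, show that under the hypotheses of these theorems every monotone equilibrium may involve weakly dominated actions. They also provide a remedy. If interim payoffs have increasing differences and are supermodular in own actions, then a perfect monotone equilibrium exists, and with finitely many actions it is admissible.

Admissibility in HSX is tested one type at a time. The classical requirement of Luce and Raiffa (1957) and Kohlberg and Mertens (1986) concerns the strategic form: a player's entire plan should not be weakly dominated by another plan. We call the two notions *interim* and *ex ante* admissibility. With finitely many types, perfection delivers both. The theory of monotone equilibrium, however, relies on a continuum of types. When does an ex ante admissible monotone equilibrium exist?

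The following first-price auction shows that the question has content. Two bidders observe independent signals $t_1,t_2$, uniform on $[0,1]$, and bid $0$, $1$ or $2$. Ties are broken by a fair coin. The values are
$$
v_1=1+\frac{t_2^2}{16}-\max\{t_2-4t_1,0\},\qquad v_2=3+2t_2 .
$$
The assumptions of HSX hold. There is a unique equilibrium, even in mixed strategies: bidder 1 always bids $1$ and bidder 2 always bids $2$. It is monotone, perfect and interim admissible. Yet bidder 1's expected value given $t_2$ is $1-t_2^2/16$. Always bidding $1$ therefore earns at most zero against any strategy, and it is weakly dominated by always bidding $0$.

To see why perfection does not detect this, suppose that the types of bidder 2 below $y$ lower their bid to $1$. By bidding $1$, each type of bidder 1 above $y/4$ earns $y^3/96$. The average over all her types is $-y^3/96$. As $y\to0$, almost every type is eventually content, while a vanishing set of types loses more than all the others gain. The same construction works with infinitely differentiable values.

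Theorem 1 determines how much smoothness excludes this failure. We measure smoothness by the Denjoy–Carleman classes, which bound the growth of successive derivatives. Such a class is quasi-analytic when its members are determined by their Taylor series. Consider finite-action games with one-dimensional, possibly correlated, types that satisfy the assumptions of HSX. If the payoffs and the density lie in a quasi-analytic class, an ex ante admissible perfect monotone equilibrium exists. Every other Denjoy–Carleman class contains a version of the auction above, which has no ex ante admissible equilibrium at all.

The order structure is also needed. Example 2 is a two-player game with real-analytic payoffs in which every equilibrium uses a weakly dominated strategy. So, with one-dimensional types and actions, neither analyticity nor increasing differences guarantees an ex ante admissible equilibrium, while the two together do.

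Theorem 2 extends the characterization to independent types of any dimension, when increasing differences and supermodularity hold ex post. In that setting, quasi-analyticity makes *every* perfect equilibrium ex ante admissible. We also treat independent private values and supermodular games, where no smoothness is required.

The closest earlier counterexample is Example 2.1 of Simon and Stinchcombe (1995), a continuous game on intervals whose unique equilibrium is weakly dominated. There, each player wants to choose half of the other's action. Our auction borrows this unraveling, with cutoff types in the role of actions. HSX respond to that example by weakening admissibility when action sets are infinite. We show that, ex ante, the difficulty is already present with three actions, and we identify the smoothness that removes it. Salonen (1996) studies undominated equilibria in infinite normal-form games. Khan, Pedersen and Stinchcombe (2026) and Whitmeyer (2026) examine weak dominance when finitely additive strategies are allowed. Perfection in Bayesian games is studied by Bajoori, Flesch and Vermeulen (2016) and Carbonell-Nicolau (2021).

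Our methods draw on two further literatures. The argument for supermodular games adapts the selection of extremal undominated equilibria in Kultti and Salonen (1997); for perfect equilibria of such games, see Carbonell-Nicolau and McLean (2015) and Che, Kim and Kojima (2026). The main proofs use the o-minimality theorem of Rolin, Speissegger and Wilkie (2003), in the spirit of the semialgebraic approach to refinements of Blume and Zame (1994).

Section 2 sets out the model. Section 3 contains the examples and the two theorems, Section 4 gives applications, and Section 5 concludes. The proofs are in the appendix.

## 2 Bayesian Games

We use the finite-action model of HSX.

- There are $n\ge2$ players. The action set $A_i$ of player $i$ is a finite sublattice of a Euclidean space.
- Her type space is $T_i=[0,1]^{l_i}$, with the product order. Types are *one-dimensional* if every $l_i=1$.
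- The type profile has a bounded density $f$ with positive marginals $f_i$.
- Her payoff $u_i(a,t)$ is bounded and measurable.
- A *mixed strategy* $\sigma_i$ measurably assigns a distribution $\sigma_i(t_i,\cdot)$ on $A_i$ to each type. A *pure strategy* is a measurable map $g_i:T_i\to A_i$. It is *monotone* if it is increasing.

Throughout, "increasing" is meant weakly, and $|E|$ is the Lebesgue measure of $E$. Against a mixed profile $h_{-i}$, the interim and ex ante payoffs are
$$
V_i(a_i,t_i;h_{-i})=\frac1{f_i(t_i)}\int_{T_{-i}}\sum_{a_{-i}}u_i(a,t)\prod_{j\ne i}h_j(t_j,a_j)\,f(t)\,dt_{-i},
$$
$$
U_i(\sigma_i,h_{-i})=\int_{T_i}\sum_{a_i}\sigma_i(t_i,a_i)\,V_i(a_i,t_i;h_{-i})\,f_i(t_i)\,dt_i .
$$
Let $\mathrm{BR}_i(t_i,h_{-i})$ be the set of maximizers of $V_i(\cdot,t_i;h_{-i})$. An *equilibrium* is a profile, possibly mixed, in which almost every type uses only best responses. Uniqueness is understood up to null sets.

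The first two assumptions are those of HSX.

**Assumption 1 (Increasing differences).** For each $i$, each monotone $g_{-i}$ and each $a_i'\ge a_i$, the difference $V_i(a_i',t_i;g_{-i})-V_i(a_i,t_i;g_{-i})$ is increasing in $t_i$.

**Assumption 2 (Supermodularity).** For each $i$, $t_i$ and monotone $g_{-i}$, the function $V=V_i(\cdot,t_i;g_{-i})$ satisfies $V(a\vee b)+V(a\wedge b)\ge V(a)+V(b)$.

## 3 Main Results

### 3.1 Ex ante admissibility and perfection

**Definition 1.** A strategy $\sigma_i$ *weakly dominates* $\tau_i$ if $U_i(\sigma_i,h_{-i})\ge U_i(\tau_i,h_{-i})$ for every mixed profile $h_{-i}$, with strict inequality for some $h_{-i}$. A profile is *ex ante admissible* if none of its strategies is weakly dominated by a mixed strategy.

Interim admissibility applies the same test to the action of almost every type, with $V_i$ in place of $U_i$.

A profile is *completely mixed* if every type gives positive probability to every action. Part (a) below is Definition 5 of HSX.

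**Definition 2.** (a) A pure profile $g$ is *perfect* if there are completely mixed profiles $h^k$ such that, for each $i$ and almost every $t_i$,

1. $h_i^k(t_i,g_i(t_i))\to1$;
2. $g_i(t_i)\in\mathrm{BR}_i(t_i,h_{-i}^k)$ for all large $k$.

(b) It is *ex ante perfect* if the sequence can be chosen to satisfy in addition

3. for each $i$ and each mixed strategy $\sigma_i$, $U_i(g_i,h^k_{-i})\ge U_i(\sigma_i,h^k_{-i})$ for all large $k$.

How large $k$ must be may depend on the type in condition 2, and on the deviation in condition 3.

**Proposition 1.** An ex ante perfect profile is an ex ante admissible equilibrium.

We use the existence theorem of HSX in the form established in their Appendix A.2.

**Fact 1 (HSX).** Under Assumptions 1 and 2, there are full-support distributions $\mu_j$ on $A_j$, numbers $\varepsilon_k\in(0,1)$ tending to zero, and monotone profiles $g^k$ converging almost everywhere to a monotone profile $g$, with the following property. If
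$$
h_j^k(t_j)=(1-\varepsilon_k)\,\delta_{g_j^k(t_j)}+\varepsilon_k\mu_j ,
$$
then $g_i^k(t_i)\in \mathrm{BR}_i(t_i,h_{-i}^k)$ for each $i$, each $k$ and almost every $t_i$.

Since action sets are finite, $g_i^k(t_i)=g_i(t_i)$ eventually for almost every $t_i$. Thus $g$ is a perfect monotone equilibrium, supported by $(h^k)$. It is interim admissible by Proposition 1 of HSX.

### 3.2 One-dimensional types

We begin with a general version of the auction in the introduction.

**Example 1.** Let $\varphi:\mathbb R\to[0,1]$ be continuous and increasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Put
$$
\psi(s)=\frac12\int_0^1\varphi(s-4r)\,dr .
$$
Two bidders have independent signals, uniform on $[0,1]$, and values
$$
v_1(t)=1+\psi(t_2)-\varphi(t_2-4t_1),\qquad v_2(t)=3+2t_2 .
$$
Each bids in $\{0,1,2\}$. The higher bidder wins and pays her bid, and a fair coin breaks ties. The introduction uses $\varphi(z)=z$ on $[0,1]$. Each value is increasing in the bidder's own signal. As in McAdams (2003), we do not require monotonicity in the other signal.

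**Claim 1.**

1. The auction satisfies Assumptions 1 and 2.
2. Its unique equilibrium is $g_1\equiv1$, $g_2\equiv2$. This equilibrium is monotone, perfect and interim admissible.
3. The strategy $g_1$ is weakly dominated by always bidding $0$.

The example needs a function that vanishes on an interval without vanishing identically. This suggests the following classical scale of smoothness.

**Definition 3.** A *weight sequence* is a sequence $M$ with $1\le M_0\le M_1\le\cdots$ and $(M_q/q!)_{q\ge0}$ log-convex. A function $F$ on a compact box belongs to the *Denjoy–Carleman class* $\mathcal C^M$ if it extends to a $C^\infty$ function on a neighborhood on which, for some constant $C$,
$$
|\partial^\alpha F|\le C^{|\alpha|+1}M_{|\alpha|}\qquad\text{for every multi-index }\alpha .
$$
The class is *quasi-analytic* if $\sum_q M_q/M_{q+1}=\infty$.

The sequence $M_q=q!$ gives the real-analytic functions. For $\beta\ge0$, the sequence $M_q=q!\,(\log(q+e))^{\beta q}$ gives a quasi-analytic class exactly when $\beta\le1$. We say that a game is *of class* $\mathcal C^M$ if $f$ and all the functions $u_i(a,\cdot)$ belong to $\mathcal C^M$.

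**Theorem 1.** For a weight sequence $M$, the following are equivalent.

(a) The class $\mathcal C^M$ is quasi-analytic.

(b) Every game of class $\mathcal C^M$ with one-dimensional types that satisfies Assumptions 1 and 2 has an ex ante perfect, hence ex ante admissible, monotone equilibrium.

(c) Every such game has an ex ante admissible equilibrium, possibly mixed or non-monotone.

The proof shows that under (a), any equilibrium obtained from Fact 1 is ex ante perfect. Monotonicity reduces the opponents' perturbed strategies to finitely many cutoffs and one tremble probability. The gains from deviating then form a quasi-analytic family with finitely many parameters. Such a family cannot concentrate its gains on a vanishing set of types, even as the gains tend to zero.

The next example shows that Assumption 1 cannot be dropped, even from statement (c).

**Example 2.** Types are independent and uniform, with $t_1\in[-1,1]$ and $t_2\in[0,1]$; the first interval is rescaled for convenience. Let $A_1=\{-1,1\}$ and $A_2=\{-1,1,2\}$. The payoffs are as follows.

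| | $a_2=\pm1$ | $a_2=2$ |
|---|---|---|
| $u_1$ | $-a_1a_2\sin(t_1t_2)$ | $a_1$ |
| $u_2$ | $a_1a_2\,(1+\sin(t_1t_2))$ | $-3$ |

The payoffs are real-analytic, and Assumption 2 holds because actions are totally ordered.

**Claim 2.** The game has an equilibrium. In every equilibrium, player 1's strategy is weakly dominated by always playing $1$.

**Remark 1.** In statement (b), Assumption 1 cannot be weakened to single crossing. Example 2 of HSX has affine payoffs and satisfies single crossing. Its unique monotone equilibrium has cutoffs $4/5$ and $7/8$, and HSX show that it is not perfect. It is not ex ante admissible either. Let player 1 instead choose action 2 with probability $131/259$ when $t_1\le1/5$, and action 1 otherwise. Against any $h_2$, her ex ante gain is
$$
\frac{256}{3885}\int_0^1\Big(\frac78-t_2\Big)\big(h_2(t_2,2)-\mathbf 1\{t_2>7/8\}\big)\,dt_2 .
$$
This is nonnegative, and it is positive when $h_2$ is completely mixed.

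### 3.3 Multidimensional types

With multidimensional types, a monotone strategy is no longer described by finitely many cutoffs. A different argument applies when the order conditions hold ex post.

**Assumption 3.** Types are independent across players. For each $i$ and each $(a_{-i},t_{-i})$, the payoff $u_i$ has increasing differences in $(a_i,t_i)$ and is supermodular in $a_i$.

Integrating over the opponents shows that Assumption 3 implies Assumptions 1 and 2.

**Theorem 2.** Consider games with types of any finite dimension that satisfy Assumption 3 and have every $u_i(a,\cdot)$ in $\mathcal C^M$.

1. If $\mathcal C^M$ is quasi-analytic, every perfect equilibrium of such a game is ex ante perfect. In particular, an ex ante admissible perfect monotone equilibrium exists.
2. Otherwise, some such game has no ex ante admissible equilibrium.

The densities need not be smooth in this theorem.

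## 4 Applications to Auctions and Supermodular Games

**Multi-unit uniform price auctions.** Consider the auction of McAdams (2003), as presented in Example 4 of HSX. Bidders are risk neutral, signals are independent, values may be interdependent, and bids lie on a finite grid. McAdams shows that ex post payoffs are modular in own bids and have increasing differences in own bids and signals. Theorem 2 therefore applies.

**Corollary 1.** If the values in this auction are real-analytic in the signals, then every perfect equilibrium is ex ante admissible, and a monotone one exists.

Example 1 is the single-unit case of this auction, priced at the lowest winning bid. Hence "real-analytic" cannot be replaced by "infinitely differentiable" or by "piecewise polynomial."

**Private values.** Say that a game has *finite rank* if, for each $i$,
$$
u_i(a,t)f(t)=\sum_{r=1}^R\alpha_{ir}(a,t_i)\,\beta_{ir}(a,t_{-i})
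$$
for some integrable functions $\alpha_{ir}$ and $\beta_{ir}$. This holds with independent private values, whatever the players' attitudes toward risk. It also holds for private values that are independent conditional on a finite state.

**Proposition 2.** In a game of finite rank, every perfect equilibrium is ex ante perfect. Under Assumptions 1 and 2, such a game has an ex ante admissible perfect monotone equilibrium.

**Supermodular games.** Complementarity across players is another substitute for smoothness.

**Proposition 3.** Suppose that Assumption 1 holds and that $u_i(\cdot,t)$ is supermodular in the action profile for each $i$ and $t$. Then an ex ante perfect monotone equilibrium exists.

Assumption 1 holds if types are affiliated and $u_i$ is supermodular in $(a_i,t_j)$ for every $j$; see Athey (2001) and the discussion of Proposition 2 in HSX. That proposition can thus be strengthened to ex ante admissibility.

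## 5 Conclusion

With a continuum of types, a plan may be weakly dominated even though almost every type is playing a best response to small trembles. Increasing differences and supermodularity do not prevent this from happening in every equilibrium. Among Denjoy–Carleman classes, quasi-analyticity is exactly the condition that restores existence, both for one-dimensional types and for independent multidimensional types with ex post order conditions. We have not settled whether it suffices for multidimensional types under Assumptions 1 and 2 alone.

## Appendix A

### A.1 Proof of Proposition 1

Letting $k\to\infty$ in condition 2 shows that $g$ is an equilibrium. For admissibility, we apply the argument of Lemma 1 in HSX to ex ante payoffs.

Suppose that $\sigma_i$ weakly dominates $g_i$. For a profile $h$ of the opponents, put $\Gamma(h)=U_i(\sigma_i,h)-U_i(g_i,h)$. Then $\Gamma\ge0$, and $\Gamma(\hat h)>0$ for some $\hat h$.

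Let $h$ be completely mixed. For an integer $r\ge2$, let $\hat h_j^r$ equal $\hat h_j$ at types with $\min_{a_j}h_j(t_j,a_j)\ge1/r$, and equal $h_j$ at other types. Then $\hat h_j^r\le rh_j$, so
$$
h_j=\tfrac1r\,\hat h_j^r+\big(1-\tfrac1r\big)h_j'
$$
for some mixed strategy $h_j'$. Since $\Gamma$ is nonnegative and affine in each opponent's strategy, $\Gamma(h)\ge r^{1-n}\Gamma(\hat h^r)$. By dominated convergence, $\Gamma(\hat h^r)\to\Gamma(\hat h)>0$. Hence $\Gamma(h)>0$ for every completely mixed $h$, contrary to condition 3. ∎

### A.2 Two lemmas

The first lemma passes from incentives of individual types to ex ante incentives.

**Lemma 1.** Let $m\ge0$ and $D_1,D_2,\dots$ be bounded measurable functions on $[0,1]^l$. Suppose that

(i) for almost every $t$ with $m(t)>0$, we have $D_k(t)\le0$ for all large $k$;

(ii) for every $E$ with $|E|>0$, there is $C$ such that $\sup|D_k|\le C\int_E|D_k|$ for all $k$.

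Then $\int mD_k\le0$ for all large $k$.

*Proof.* We may assume that $\int m>0$. By (i), there are $\delta>0$ and $K$ for which
$$
E=\{t: m(t)\ge\delta\text{ and }D_k(t)\le0\text{ for all }k\ge K\}
$$
has positive measure. Also by (i), the sets $B_k=\{m>0,\ D_k>0\}$ satisfy $|B_k|\to0$. For $k\ge K$, (ii) gives
$$
\int mD_k\le\big(-\delta+C\,|B_k|\sup m\big)\int_E|D_k| .
$$
The right side is nonpositive for large $k$. ∎

To verify (ii), we need some known results. Each class $\mathcal C^M$ contains the polynomials and is closed under sums, products and composition (Bierstone and Milman 2004, Sections 2 and 4).

**Fact 2 (Denjoy–Carleman).** Let $(M_q)$ be a positive log-convex sequence, and consider smooth functions of one variable satisfying bounds $|c^{(q)}|\le C^{q+1}M_q$. If $\sum M_q/M_{q+1}=\infty$, such a function on an interval is identically zero whenever it vanishes on a nondegenerate subinterval. If the series converges, there is a nonzero such function on $\mathbb R$ with compact support. See Hörmander (1983, Theorem 1.3.8) and Rudin (1987, Theorems 19.10 and 19.11).

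**Fact 3 (Rolin, Speissegger and Wilkie 2003).** If $M$ is a weight sequence and $\mathcal C^M$ is quasi-analytic, then the expansion of the real field by the $\mathcal C^M$ functions on compact boxes is o-minimal and polynomially bounded.

Sets and functions described by first-order formulas in this structure are called *definable*. We use the following standard consequences; see van den Dries (1998, Chapters 3 and 6) for the first three.

- **(O1)** A point in the closure of a definable set is the limit, as $s\downarrow0$, of a definable curve in that set.
- **(O2)** A definable function on $(0,s_0)$ is, near $0$, continuous and either constant or strictly monotone.
- **(O3)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.
- **(O4)** A positive definable function on $(0,s_0)$ is at least $s^r$ near $0$, for some positive integer $r$.

The next lemma is an inequality of Remez type. Related inequalities for analytic families are well known; see Roytwarf and Yomdin (1997). We prove the form that we need.

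**Lemma 2.** Let $\mathcal C^M$ be quasi-analytic, let $F\in\mathcal C^M([0,1]^l\times[0,1]^d)$, and let $E\subseteq[0,1]^l$ have positive measure. There is $C$ such that
$$
\max_t|F(t,x)|\le C\int_E|F(t,x)|\,dt\qquad\text{for all }x\in[0,1]^d .
$$

*Proof.* Write $N(x)=\max_t|F(t,x)|$.

**Step 1.** Let $l=1$. For a nondegenerate closed interval $J\subseteq[0,1]$, put $N_J(x)=\max_{t\in J}|F(t,x)|$. We show that $N_J\ge\eta N$ for some $\eta>0$.

If not, the definable set
$$
Z=\{(x,\eta)\in[0,1]^d\times(0,1]: N_J(x)<\eta N(x)\}
$$
has a point $(x_0,0)$ in its closure, by compactness. By (O1), a definable curve $(x(s),\eta(s))$ in $Z$ tends to this point. Its distance from $(x_0,0)$ is positive and tends to zero, so by (O2) we may use that distance as the parameter. Then $|x(s)-x_0|\le s$. Since $N(x(s))>0$, (O4) gives $N(x(s))\ge s^r$ for some $r$ and all small $s$.

Let $\mathcal L$ be the finite-dimensional space spanned by the functions $\partial_x^\alpha F(\cdot,x_0)$ with $|\alpha|\le r$. By Taylor's theorem,
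$$
F(t,x(s))=P_s(t)+O(s^{r+1}),\qquad P_s\in\mathcal L,
$$
uniformly in $t$. The members of $\mathcal L$ satisfy the bounds of Fact 2 for the sequence $(M_{q+r})_{q\ge0}$, which is log-convex and has a divergent series. So no nonzero member vanishes on $J$. By equivalence of norms on $\mathcal L$, there is $c>0$ with $\max_J|P|\ge c\max_{[0,1]}|P|$ for all $P\in\mathcal L$. Therefore
$$
N_J(x(s))\ge cN(x(s))-O(s^{r+1})\ge\big(c-O(s)\big)N(x(s)).
$$
This contradicts $\eta(s)\to0$.

**Step 2.** Still with $l=1$, put $S(x,\eta)=\{t:|F(t,x)|<\eta N(x)\}$. We show that for every $\delta>0$ there is $\eta>0$ such that $|S(x,\eta)|\le\delta$ for all $x$.

By (O3), these sets have at most $Q$ components, where $Q$ does not depend on $(x,\eta)$. Divide $[0,1]$ into $L$ closed intervals of equal length, with $2Q/L\le\delta$. Choose $\eta$ so that Step 1 holds for each of them. Then $S(x,\eta)$ contains none of these intervals. Each of its components thus has length at most $2/L$, and the assertion follows.

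**Step 3.** Let $l$ be arbitrary, and set $\delta=|E|/(2l)$. Apply Step 2 to each coordinate of $t$, treating the other coordinates and $x$ as parameters. Let $\eta$ work for all $l$ coordinates.

Fix $x$ and a maximizer $t^*$ of $|F(\cdot,x)|$. For $0\le j\le l$, put
$$
F_j(t)=F(t_1,\dots,t_j,t_{j+1}^*,\dots,t_l^*,x).
$$
By Step 2 and Fubini's theorem, each set $\{t:|F_j(t)|<\eta|F_{j-1}(t)|\}$ has measure at most $\delta$. Hence $|F(t,x)|\ge\eta^lN(x)$ outside a set of measure at most $|E|/2$. It follows that $\int_E|F(t,x)|\,dt\ge\eta^lN(x)|E|/2$. ∎

### A.3 Proof of Theorem 1

Proposition 1 shows that (b) implies (c).

**(a) implies (b).** Take $g$, $g^k$ and $h^k$ from Fact 1. Only condition 3 of Definition 2 remains to be checked. Fix a player $i$.

**Step 1.** List $A_j$ as $a_j^1,\dots,a_j^{r_j}$ in an order that extends its partial order. Since $g_j^k$ is monotone on $[0,1]$, there are cutoffs
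$$
0=x_j^0\le x_j^1\le\dots\le x_j^{r_j}=1
$$
such that $g_j^k=a_j^p$ on $(x_j^{p-1},x_j^p)$. Some of these intervals may be empty. Collect the opponents' cutoffs in a vector $x(k)\in[0,1]^d$, where $d$ does not depend on $k$.

For arbitrary $x\in[0,1]^d$ and $\varepsilon\in[0,1]$, define
$$
F_{a_i}(t_i,x,\varepsilon)=\sum_{(p_j)_{j\ne i}}\sum_{a_{-i}}\ \prod_{j\ne i}\Big[(1-\varepsilon)\mathbf 1\{a_j=a_j^{p_j}\}+\varepsilon\mu_j(a_j)\Big]\int u_i(a,t)f(t)\,dt_{-i}.
$$
Here $1\le p_j\le r_j$, and each $t_j$ is integrated, with orientation, from $x_j^{p_j-1}$ to $x_j^{p_j}$. Then
$$
f_i(t_i)\,V_i(a_i,t_i;h_{-i}^k)=F_{a_i}(t_i,x(k),\varepsilon_k).\tag{1}
$$

We check that $F_{a_i}\in\mathcal C^M$. Let $G_a(t_i,z)$ be the integral of $u_i(a,t)f(t)$ with each $t_j$, $j\neq i$, running from $0$ to $z_j$. A derivative of $G_a$ of order $q$ is a derivative of $u_i(a,\cdot)f$ of order at most $q$, integrated in some of its variables. Since $M$ is increasing, $G_a\in\mathcal C^M$. Each integral in $F_{a_i}$ is a signed sum of terms $G_a(t_i,z)$ in which the $z_j$ are coordinates of $x$. The coefficients are polynomials in $\varepsilon$. Thus $F_{a_i}\in\mathcal C^M$.

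**Step 2.** Fix a mixed strategy $\sigma_i$. For $a,b\in A_i$, put
$$
m_{ab}(t_i)=\sigma_i(t_i,a)\,\mathbf 1\{g_i(t_i)=b\},\qquad D^{ab}_k(t_i)=(F_a-F_b)(t_i,x(k),\varepsilon_k).
$$
By (1),
$$
U_i(\sigma_i,h_{-i}^k)-U_i(g_i,h_{-i}^k)=\sum_{a,b}\int m_{ab}D_k^{ab}.
$$
For each pair $(a,b)$, hypothesis (i) of Lemma 1 follows from condition 2 of Definition 2. Hypothesis (ii) follows from Lemma 2, applied to $F_a-F_b$ with parameter $(x,\varepsilon)$. There are finitely many pairs, so the sum is nonpositive for large $k$. Hence $g$ is ex ante perfect.

**(c) implies (a).** Suppose that $\mathcal C^M$ is not quasi-analytic. Fact 2 provides a nonzero function in the class with compact support. Squaring, translating and multiplying by a constant, we obtain $\chi\ge0$ in the class, with integral one, whose support has least element $0$.

The function $\varphi(z)=\int_{-\infty}^z\chi$ meets the requirements of Example 1 and belongs to $\mathcal C^M$. So does $\psi$, by differentiation under the integral sign. The resulting auction is therefore of class $\mathcal C^M$. By Claim 1, it violates (c). ∎

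### A.4 Proof of Theorem 2

Part 2 follows from the auction just constructed, which satisfies Assumption 3 by the proof of Claim 1.

For part 1, let $g$ be perfect, supported by $(h^k)$. Fix $i$, and for $b,c\in A_i$ write
$$
D_k^{cb}(\tau)=V_i(c,\tau;h_{-i}^k)-V_i(b,\tau;h_{-i}^k),\qquad\tau\in T_i .
$$

**Step 1.** We show that $D_k=D_k^{cb}$ satisfies hypothesis (ii) of Lemma 1 whenever $b$ and $c$ are comparable. Since (ii) is unaffected by a change of sign, we may assume $c\ge b$.

Let $E\subseteq T_i$ have positive measure, and let $z$ be an interior Lebesgue density point of $E$. Both $E\cap\{\tau\le z\}$ and $E\cap\{\tau\ge z\}$ have positive measure. Hence so does
$$
E'=\{(\tau,\tau')\in E\times E:\tau\le\tau'\}.
$$
For each $a_{-i}$, define
$$
\Delta(\tau,t_{-i})=u_i(c,a_{-i},\tau,t_{-i})-u_i(b,a_{-i},\tau,t_{-i}),\qquad F(\tau,\tau',t_{-i})=\Delta(\tau',t_{-i})-\Delta(\tau,t_{-i}).
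$$
The function $F$ belongs to $\mathcal C^M$, and it is nonnegative for $(\tau,\tau')\in E'$ by Assumption 3. Apply Lemma 2 with $t_{-i}$ as the parameter. There is a constant $C$, common to the finitely many $a_{-i}$, such that
$$
|F(\theta,\theta',t_{-i})|\le C\int_{E'}F(\tau,\tau',t_{-i})\,d\tau\,d\tau'\qquad\text{for all }\theta,\theta',t_{-i}.
$$

Now average over $(a_{-i},t_{-i})$ under $h_{-i}^k$. By independence, this distribution does not depend on player $i$'s type. We obtain
$$
|D_k(\theta')-D_k(\theta)|\le C\int_{E'}\big(D_k(\tau')-D_k(\tau)\big)\,d\tau\,d\tau'\le2C\int_E|D_k| .
$$
Averaging over $\theta\in E$ gives $\sup|D_k|\le(2C+1/|E|)\int_E|D_k|$, as required.

**Step 2.** Fix $\sigma_i$, and put $m_{ab}(\tau)=f_i(\tau)\,\sigma_i(\tau,a)\,\mathbf 1\{g_i(\tau)=b\}$. Ex post supermodularity gives $D_k^{ab}\le D_k^{a\vee b,\,b}+D_k^{a\wedge b,\,b}$. Therefore
$$
U_i(\sigma_i,h_{-i}^k)-U_i(g_i,h_{-i}^k)\le\sum_{a,b}\Big(\int m_{ab}D_k^{a\vee b,\,b}+\int m_{ab}D_k^{a\wedge b,\,b}\Big).
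$$
Each integral satisfies hypothesis (i) of Lemma 1 by perfection, and hypothesis (ii) by Step 1. The sum is thus nonpositive for large $k$, and $g$ is ex ante perfect. Existence follows from Fact 1 and Proposition 1. ∎

### A.5 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Let $g$ be perfect, supported by $(h^k)$, and fix $i$ and $\sigma_i$. Define finite-dimensional vectors $w(t_i)$ and $p^k$, indexed by pairs $(r,a)$, by
$$
w_{r,a}(t_i)=\big[\sigma_i(t_i,a_i)-\mathbf 1\{g_i(t_i)=a_i\}\big]\alpha_{ir}(a,t_i),
$$
$$
p^k_{r,a}=\int\beta_{ir}(a,t_{-i})\prod_{j\ne i}h_j^k(t_j,a_j)\,dt_{-i}.
$$
The inner product $w(t_i)\cdot p^k$ is $f_i(t_i)$ times the interim gain from $\sigma_i$. By perfection, $w(t_i)$ lies almost everywhere in the convex Borel set
$$
K=\{w: w\cdot p^k\le0\text{ for all large }k\}.
$$
In finite dimensions, the mean of an integrable random vector with values in a convex Borel set belongs to that set, whether or not the set is closed (Dudley 2002, Theorem 10.2.6). Thus $\int w(t_i)\,dt_i\in K$, which is condition 3. Existence follows from Fact 1. ∎

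*Proof of Proposition 3.* We first select an equilibrium and then construct the trembles.

**Step 1.** Monotone profiles, identified up to null sets, form a complete lattice. Indeed, the essential supremum of a nonempty family is the pointwise supremum of a countable subfamily, which is monotone. The same holds for infima.

Let $\bar a_j$ be the greatest action of player $j$, and put $\bar V_i(a,t_i)=V_i(a,t_i;\bar a_{-i})$. For a monotone profile $g$, let $B_i(t_i,g)$ be the set of maximizers of $\bar V_i(\cdot,t_i)$ on $\mathrm{BR}_i(t_i,g_{-i})$.

By Topkis (1978), the maximizers of a supermodular function with increasing differences in a parameter, over a sublattice that increases in the strong set order, form a sublattice that increases in that order. Apply this first to $\mathrm{BR}_i$ and then to $B_i$, with parameter $(t_i,g)$. It follows that $\min B_i(t_i,g)$ is increasing in $(t_i,g)$. It is measurable in $t_i$, being determined by finitely many payoff comparisons. Tarski's fixed point theorem now yields a monotone $g$ with $g_i(t_i)=\min B_i(t_i,g)$ almost everywhere.

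**Step 2.** For $k\ge2$, put $\varepsilon=1/k$ and
$$
h_j^k(t_j)=(1-\varepsilon-\varepsilon^n)\,\delta_{g_j(t_j)}+\varepsilon\,\delta_{\bar a_j}+\varepsilon^n\mu_j,
$$
where $\mu_j$ is uniform. Fix a type with $b=g_i(t_i)=\min B_i(t_i,g)$, and omit $t_i$ from the notation. Let $a$ be a best response to $g_{-i}$. Then so are $a\vee b$ and $a\wedge b$.

Complementarity across players and the choice of $b$ give
$$
V_i(a\vee b;h^k_{-i})-V_i(b;h^k_{-i})\le\bar V_i(a\vee b)-\bar V_i(b)\le0.\tag{2}
$$
Next, put $\gamma(a,t_i)=\bar V_i(b)-\bar V_i(a\wedge b)\ge0$. By minimality of $b$, this is zero only if $a\wedge b=b$.

Expand $h_{-i}^k$ into its components. If each opponent uses $g_j$ or $\bar a_j$, then $b$ is at least as good as $a\wedge b$, by complementarity. All opponents use $\bar a_j$ with probability $\varepsilon^{n-1}$. Some opponent uses $\mu_j$ with probability at most $n\varepsilon^n$. With $C=2n\sup|u_i|$, supermodularity and (2) therefore give
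$$
V_i(a;h^k_{-i})-V_i(b;h^k_{-i})\le V_i(a\wedge b;h^k_{-i})-V_i(b;h^k_{-i})\le-\varepsilon^{n-1}\gamma+C\varepsilon^n\,\mathbf 1\{\gamma>0\}.\tag{3}
$$

**Step 3.** The right side of (3) is nonpositive for large $k$. Actions that are not best responses to $g_{-i}$ are eventually worse than $b$, by continuity. So $g$ is perfect.

If $\sigma_i$ is not an ex ante best response to $g_{-i}$, condition 3 also follows by continuity. Otherwise $\sigma_i$ uses only best responses at almost every type, and we integrate (3) over types and actions. If $\gamma=0$ almost surely, the gain is nonpositive for every $k$. If not, it is at most $-\varepsilon^{n-1}\mathbb E[\gamma]+C\varepsilon^n$, which is negative for large $k$. ∎

### A.6 Proofs of Claims 1 and 2

*Proof of Claim 1.* For $s\in(0,1]$, the integrand defining $\psi(s)$ is positive exactly when $r<s/4$. Hence $0<\psi(s)\le1/8$, and $0\le v_1\le9/8$.

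**1.** The payoff is $(v_i(t)-b_i)P_i(b)$, where the winning probability $P_i$ is increasing in $b_i$ and $v_i$ is increasing in $t_i$. Bids are totally ordered and signals are independent. So Assumption 3 holds, and with it Assumptions 1 and 2.

**2.** Consider any equilibrium. For bidder 1, bidding $2$ yields a negative payoff and bidding $0$ a nonnegative one, so she never bids $2$. Let $x$ be the probability that she bids $0$. Bidder 2's payoffs from the bids $0$, $1$ and $2$ are
$$
\frac{v_2x}2,\qquad\frac{(v_2-1)(1+x)}2,\qquad v_2-2 .
$$
The second exceeds the first by $(v_2-1-x)/2>0$. The third minus the second equals $(1-x)t_2-x$. Thus bidder 2 bids $1$ below, and $2$ above, the cutoff
$$
y=\min\{1,\ x/(1-x)\},
$$
with $y=1$ when $x=1$. Bidder 1 then earns zero from bidding $0$, and
$$
\frac12\int_0^y\big[\psi(s)-\varphi(s-4t_1)\big]\,ds
$$
from bidding $1$.

Suppose that $x>0$. Then $y>0$, and the last expression is positive for all $t_1\ge y/4$. Hence $x\le y/4\le1/4$, which gives $y\le4x/3\le y/3$. This is a contradiction. So $x=y=0$, and the equilibrium is $g_1\equiv1$, $g_2\equiv2$. By Fact 1, a perfect and interim admissible monotone equilibrium exists, so it must be this profile.

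**3.** Fix any strategy of bidder 2. Her signal and bid are independent of $t_1$. Conditional on them, bidder 1's expected value is
$$
\int_0^1v_1(t_1,t_2)\,dt_1=1-\psi(t_2)\in[7/8,1].
$$
Always bidding $1$ therefore yields at most zero. Always bidding $0$ yields at least zero, and a positive amount if bidder 2 always bids $0$. ∎

*Proof of Claim 2.* Action $2$ is strictly dominated for player 2. If all types of both players mix equally between $-1$ and $1$, every type is indifferent between these two actions. So an equilibrium exists.

In any equilibrium, let $x(t_1)$ and $y(t_2)$ be the mean actions. For $a_1,a_2\in\{-1,1\}$, the interim payoffs are $a_1D(t_1)$ and $a_2R(t_2)/2$, where
$$
D(t)=-\int_0^1\sin(ts)\,y(s)\,ds,\qquad R(s)=\int_{-1}^1\big(1+\sin(ts)\big)\,x(t)\,dt .
$$
Both functions are entire, and $D$ is odd.

Suppose that $R\not\equiv0$. Then $y=\operatorname{sign}R\in\{-1,1\}$ almost everywhere. If $D\equiv0$, its Taylor coefficients give $\int_0^1 s\,y(s)\,p(s^2)\,ds=0$ for every polynomial $p$. The Weierstrass approximation theorem would then give $y=0$ almost everywhere. So $D\not\equiv0$, and $x=\operatorname{sign}D$ almost everywhere. In particular $x$ is odd and $\int_{-1}^1x=0$. It follows that
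$$
0<\int_{-1}^1|D|=\int_{-1}^1xD=-\int_0^1yR=-\int_0^1|R|<0,
$$
a contradiction.

Thus $R\equiv0$. Setting $s=0$ gives $\int_{-1}^1x=0$, and then $\int_{-1}^1\sin(ts)\,x(t)\,dt=0$ for every $s$. Player 1's equilibrium strategy therefore earns zero, in expectation over $t_1$, against every type and action of player 2. Always playing $1$ earns zero against the actions $\pm1$, since the sine is odd, and earns one against the action $2$. It weakly dominates the equilibrium strategy. ∎
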